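\documentclass[a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Co}{\mathit{Co}}
\newcommand{\tstar}{T_{\star}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Mixed but not lost: the geometry of CFN mixtures on large trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we ask how much of a binary tree survives when arbitrarily
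many sets of branch lengths on it are mixed under the two state symmetric
(CFN) model. Such mixtures form a convex polytope. For four taxa, Matsen,
Mossel and Steel found that more than half of its volume is
non-identifiable. We treat every binary tree on a sufficiently large number
$n$ of taxa. The mixtures that also arise on the star tree occupy a fraction
$\exp(-\Theta(n2^n))$ of the polytope. With probability at least
$1-\exp(-2^{n/2})$, a uniformly random point of the polytope is a mixture on
at most $C^n$ of the $n^{n-o(n)}$ trees, where $C$ is an absolute constant.
Moreover, each of these trees resolves correctly every quartet whose central
path has at least $C\log n$ edges, and for almost every tree these are
almost all of the quartets. We do not decide whether the tree is typically
determined exactly. Finally, we estimate the volume of the star tree
polytope and show that it has doubly exponentially many facets.
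\end{abstract}

\bigskip

The sites of an alignment may share a history without sharing a set of
branch lengths. The expected site-pattern frequencies are then an average
over classes of sites, and the number of classes is seldom known. One would
like to know what such an average says about the tree when this number is
left unrestricted.

\begin{defn}
A \emph{mixture on a tree $T$} is a convex combination of site-pattern
distributions of the CFN model on $T$, with branch lengths in $[0,\infty]$.
The set of all mixtures on $T$ is denoted $\Co(T)$.
\end{defn}

The sets $\Co(T)$ for different trees overlap. Examples were found by Steel,
Sz\'ekely and Hendy \cite{ssh}, by \v{S}tefankovi\v{c} and Vigoda \cite{sv},
and by Matsen and Steel \cite{ms}. Matsen, Mossel and Steel \cite{mms} then
asked how common the overlap is. They showed that $\Co(T)$ is a polytope,
and that the polytope of the star tree $\tstar$, which lies inside all the
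others, already has full dimension. Non-identifiability therefore has
positive probability, and the question becomes one of volume. Their
computations for four taxa were discouraging. About $57\%$ of the mixtures
on a resolved quartet are mixtures on a given other resolution, and about
$47\%$ are mixtures on the star, and so exclude no tree at all.

Much has been learned since about large trees when the number of classes is
bounded. The generic identifiability theorem of Allman and Rhodes \cite{ar}
was extended to exponentially many classes by Rhodes and Sullivant
\cite{rs}, and to further models by Kagy and Sullivant \cite{ks}. Mossel and
Roch \cite{mr} used concentration of measure to separate the classes on
large trees, and Allman, Rhodes and Sullivant \cite{ars} related mimicking
to local over-parameterization. For unbounded mixtures, identifiability is
known in models with suitable linear invariants \cite{cs,sv}. None of this
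applies to the polytopes above, because no polynomial identity can
distinguish sets that share an open subset of their affine hull. As far as
we know, their volumes have not been estimated beyond four taxa.

The first section shows that a serious loss of resolution is extremely rare
on a large tree. Suppose that we contract a set $R$ of edges whose
components exceed a fixed size, with $|R|$ at least a fixed multiple of
$\log n$. Then the volume of the polytope is multiplied by
$\exp(-\Theta(|R|2^n))$ (Theorem~\ref{thm:volume}). In particular, the
$47\%$ becomes $\exp(-\Theta(n2^n))$. The proof compares the polytopes
through ellipsoids from the theory of optimal designs. Its main step is a
correlation bound which holds uniformly over all rooted binary trees
(Proposition~\ref{prop:correlation}).

The second section allows arbitrary competing trees and contains our main
result (Theorem~\ref{thm:main}). For large $n$ and every binary $T$, a
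uniformly random point of $\Co(T)$ leaves only $O(n)$ bits of uncertainty
about the tree, out of about $n\log_2 n$, except with doubly exponentially
small probability. It also determines every quartet with a central path of
at least $C\log n$ edges. Both conclusions use only the marginals on two and
four taxa, known to inverse polynomial accuracy. These are statements of
approximate identifiability, and we do not rule out local rearrangements.

The last section turns to another question from \cite{mms}, whether the star
polytope has a simple description by inequalities on more than four taxa. We
show that any such description needs doubly exponentially many inequalities
(Theorem~\ref{thm:facets}).

\section{Geometry of the mixture polytope of a large tree}

In this section we compare the polytope of a binary tree with those of its
contractions. Throughout the paper $c$ and $C$ are positive absolute
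constants which may change from line to line, and $\log$ is the natural
logarithm.

\subsection{The polytope and its volume}

Let $T$ be a phylogenetic tree with leaf set $X=[n]$, and put $d=2^{n-1}$.
We take the two states to be $\pm1$ and use the Fourier coordinates
$q_A=\EE\prod_{a\in A}x_a$, where $A$ ranges over the $d$ subsets of $X$ of
even size. This linear change of coordinates does not affect ratios of
volumes. Let $P(A)$ be the set of edges which split $A$ into two parts of
odd size. If the edge $e$ has length $\gamma_e$ and
$\theta_e=\exp(-2\gamma_e)$, then
\[
q_A=\prod_{e\in P(A)}\theta_e
\]
(see \cite[Chapter~8]{ss}). For a set $O$ of edges, which we call
\emph{open}, define $v_O\in\RR^d$ by setting $v_O(A)=1$ if
$P(A)\subseteq O$ and $v_O(A)=0$ otherwise. Let $V(T)$ be the set of these
vectors. Since the formula for $q_A$ is multilinear, we have
$\Co(T)=\conv V(T)$, as shown in \cite{mms}.

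The map $A\mapsto P(A)$ is injective and linear over $\mathbb{F}_2$. By
triangularity the vectors $v_{P(A)}$ form a basis of $\RR^d$, so $\Co(T)$
has full dimension in the hyperplane $q_\emptyset=1$. Its volume is measured
in that hyperplane. Note that $|V(T)|<d^2$. Note also that every interior
point of $\Co(T)$ is a mixture with positive finite branch lengths, because
such mixtures form a dense convex subset.

If $R$ is a set of interior edges and $T/R$ is obtained by contracting them,
then $V(T/R)=\{v_O:O\supseteq R\}$. The following definition uses an
absolute constant $m_0$, to be fixed in Section~\ref{sec:contract}.

\begin{defn}
A set $R$ of interior edges is \emph{large} if $|R|\geq m_0\log n$ and each
connected component of $R$ has at least $m_0$ edges.
\end{defn}

\begin{thm}\label{thm:volume}
Let $n$ be sufficiently large, let $T$ be a binary tree on $n$ leaves, and
let $R$ be a large set of interior edges. Then
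\[
\exp(-C|R|2^n)\leq\frac{\vol\Co(T/R)}{\vol\Co(T)}\leq\exp(-c|R|2^n).
\]
In particular, $\vol\Co(\tstar)/\vol\Co(T)=\exp(-\Theta(n2^n))$.
\end{thm}

The idea is as follows. A contracted tree is essentially a tensor product of
the rooted subtrees around $R$. In each subtree the even and odd Fourier
coordinates are correlated, and in a long product these correlations make
the polytope very thin in most directions. Being able to close edges of $R$
removes much of this thinness. The difficulty is to show that the
correlation does not fade as the subtrees get deeper.

\subsection{Optimal designs on rooted trees}

For an $N\times N$ matrix $M$ write $\tau(M)=N^{-1}\operatorname{tr}M$. For
positive semidefinite $M$ we have $\tau\log M=N^{-1}\log\det M$, which may
be $-\infty$. We need two standard facts, going back to John \cite{john} and
to Kiefer and Wolfowitz \cite{kw}. Let $\cG$ be a compact convex set of
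positive semidefinite matrices which contains a positive definite one. Then
$\tau\log$ has a unique maximizer $G$ on $\cG$, and differentiation at $G$
gives
\begin{equation}\label{eq:kw}
\tau(G^{-1}B)\leq1\quad\text{for all }B\in\cG.
\end{equation}
Second, for $W$ positive definite and $B$ positive semidefinite, the
inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\tau(WB)\leq1\quad\Longrightarrow\quad\tau\log B\leq-\tau\log W.
\end{equation}
Thus (\ref{eq:kw}) characterizes the maximizer.

A \emph{design} for a finite spanning set $V\subset\RR^N$ is a convex
combination of the matrices $vv^\top$ with $v\in V$. The design of largest
determinant is called \emph{optimal}. By the above, a positive definite
design $G$ is optimal exactly when $v^\top G^{-1}v\leq N$ for all $v\in V$.
It follows that the optimal design for
$V_1\otimes V_2=\{v_1\otimes v_2:v_i\in V_i\}$ is the tensor product of the
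optimal designs for $V_1$ and $V_2$.

A \emph{rooted tree} $U$ will always be binary, with an additional edge
above its root called the \emph{stem}. Each choice of open edges gives a
$0/1$ vector indexed by all subsets $A$ of the leaves of $U$. Its
$A$-coordinate is $1$ when every edge with an odd number of elements of $A$
below it is open. Let $V_U$ be the set of these vectors. Let $\Pi$ be the
projection onto the coordinates with $|A|$ even, and put $Z=2\Pi-I$. If $U$
has one leaf then $V_U=\{(1,0),(1,1)\}$. Otherwise the root joins the stems
of two rooted trees $U_1$ and $U_2$, and
\[
V_U=V_U^\circ\cup\Pi V_U^\circ,\qquad\text{where }
V_U^\circ=V_{U_1}\otimes V_{U_2}.
\]
By induction all of these sets are spanning.

Write matrices in blocks according to the parity of $|A|$. Let $G^{[\mu]}$
be $G$ with its off-diagonal blocks multiplied by $\mu$, and let
$\bar G=G^{[0]}=\frac12(G+ZGZ)$. If $G$ is a design and $\bar G$ is positive
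definite, then
\[
G^{[\mu]}=\bar G^{1/2}(I+\mu S)\bar G^{1/2},
\]
where $S$ has zero diagonal blocks. Let $\rho$ be a uniformly random
eigenvalue of $S$. It is a symmetric random variable in $[-1,1]$, and we put
$\chi(G)=\EE\rho^2$. For $1\leq t\leq\infty$ define
\[
F(G,t)=\tau\log G^{[1/\sqrt t\,]}
=\tau\log\bar G+\tfrac12\EE\log(1-\rho^2/t).
\]
For $t>1$ we then have
\begin{equation}\label{eq:slope}
\frac{\chi(G)}{2t^2}\leq\frac{\partial F}{\partial t}(G,t)
\leq\frac{\chi(G)}{2(t-1)^2}.
\end{equation}

Let $F_U(t)$ be the maximum of $F(G,t)$ over the designs for $V_U$. For
finite $t$ the maximizer is unique. We call it \emph{$t$-optimal} and denote
its value of $\chi$ by $\chi_U(t)$. Thus $1$-optimal means optimal. Define
$F_U^\circ$ and $\chi_U^\circ$ in the same way from $V_U^\circ$. For a
single leaf the optimal design gives the two vectors equal weight, and
$\chi_U(1)=1/2$.

\begin{prop}\label{prop:correlation}
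There is a constant $c_0>0$ such that $\chi_U(1)\geq c_0$ for every rooted
tree $U$.
\end{prop}

The parameter $t$ is what makes an induction possible. For large $t$, small
correlations nearly add at a vertex and lose little along an edge, much as
in the second moment argument of Kesten and Stigum \cite{kesten}. We need
three lemmas, the first of which passes between different values of $t$.

\begin{lem}\label{lem:compare}
Let $(F,\chi)$ be either $(F_U,\chi_U)$ or $(F_U^\circ,\chi_U^\circ)$. Then
\begin{itemize}
\item[(a)] $\chi(t)/(2t)\leq F(\infty)-F(t)\leq7\sqrt{\chi(1)}$ for
$1\leq t<\infty$;
\item[(b)] $\chi(1)\leq52\sqrt{\chi(t)}$ for $2\leq t<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
Let $V$ be the set in question and $G$ its optimal design. Since
$\Pi V_U\subseteq V_U$, we have $ZV_U\subseteq3\conv(\pm V_U)$. On a tensor
product $Z$ acts as $Z\otimes Z$, so in both cases
$ZV\subseteq9\conv(\pm V)$. Hence every design $B$ satisfies
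\begin{equation}\label{eq:41}
\tau(G^{-1}\bar B)\leq\tfrac12(1+81)=41.
\end{equation}

The first inequality of (a) follows by using the $t$-optimal design at
$\infty$. As $F$ is nondecreasing, it suffices to prove the second for
$t=1$. Let $S$ and $\rho$ belong to $G$. The matrix
$W=\bar G^{-1/2}(I+|S|)^{-1}\bar G^{-1/2}$ is block diagonal and satisfies
$W\preceq G^{-1}$. So $\tau(W\bar B)=\tau(WB)\leq1$ for every design $B$,
and (\ref{eq:amgm}) gives
\[
F(\infty)-F(1)\leq\EE\bigl[\log(1+|\rho|)-\tfrac12\log(1-\rho^2)\bigr]
=\EE\artanh|\rho|\leq\EE\frac{|\rho|}{\sqrt{1-\rho^2}}.
\]
By symmetry, $\EE(1-\rho^2)^{-1}=\EE(1+\rho)^{-1}=\tau(G^{-1}\bar G)\leq41$.
The Cauchy--Schwarz inequality now proves (a).

For (b), let $B=\bar B^{1/2}(I+S')\bar B^{1/2}$ be $t$-optimal. Since
$t\geq2$,
\[
\chi(1)/4\leq F(G,t)-F(G,1)\leq F(B,t)-F(G,1)\leq\tau\log\bar B-\tau\log G.
\]
Put $M=G^{-1/2}\bar B^{1/2}$, and use the Schatten norms normalized by
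$\tau$. The right side equals $2\tau\log|M|$, which is at most
$2(\|M\|_1-1)$. Moreover
\[
\|M\|_1\leq\|M(I+S')^{1/2}\|_2+\|M\|_2\,\|I-(I+S')^{1/2}\|_2
\leq1+\sqrt{41\chi(t)},
\]
by (\ref{eq:kw}), (\ref{eq:41}) and the inequality
$|1-\sqrt{1+x}|\leq|x|$. As $8\sqrt{41}<52$, this proves (b).
\end{proof}

The second lemma says that the stem shifts $t$ by at most one.

\begin{lem}\label{lem:stem}
$F_U^\circ(t)\leq F_U(t)\leq F_U^\circ(t+1)$ for $1\leq t<\infty$. The first
inequality also holds for $t=\infty$.
\end{lem}

\begin{proof}
The first inequality holds because $V_U^\circ\subseteq V_U$. For the second,
write the $t$-optimal design for $V_U$ as $G'=B+\Pi B'\Pi$, where $B$ and
$B'$ are positive semidefinite and $G=B+B'$ is a design for $V_U^\circ$. The
matrices $G$ and $G'$ have the same even block $M$, which is positive
definite. Put $Y=M^{-1/2}B_{01}$ and $Y'=M^{-1/2}B'_{01}$. Since
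$M\succeq B'_{00}$, we have $Y'^\top Y'\preceq B'_{11}$. By Cauchy--Schwarz,
\[
\frac{(Y+Y')^\top(Y+Y')}{t+1}\preceq\frac{Y^\top Y}{t}+Y'^\top Y',
\]
and therefore
\[
B_{11}-\frac{Y^\top Y}{t}\preceq
B_{11}+B'_{11}-\frac{(Y+Y')^\top(Y+Y')}{t+1}.
\]
The two sides are the Schur complements of $M$ in $G'^{[1/\sqrt t\,]}$ and
in $G^{[1/\sqrt{t+1}\,]}$. Thus $F(G',t)\leq F(G,t+1)$.
\end{proof}

The third lemma says that $F$ is nearly additive at the root.

\begin{lem}\label{lem:root}
Let $9\leq t\leq t'<\infty$. Let $G_i$ be $t$-optimal for $V_{U_i}$, and put
$\chi_i=\chi(G_i)$. For a suitable $C$, the quantity
$\Delta=C\max(\chi_1,\chi_2)\sqrt{\min(\chi_1,\chi_2)}$ satisfies
\begin{align*}
F_U^\circ(t)&\leq F(G_1,t)+F(G_2,t)+\Delta,\\
F_U^\circ(t')&\geq F(G_1,t')+F(G_2,t')-\Delta.
\end{align*}
\end{lem}

\begin{proof}
Applying $\bar G_i^{-1/2}$ to $V_{U_i}$ changes both sides of each
inequality by the same amount, so we may assume $G_i=I+S_i$. Let $\rho_1$
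and $\rho_2$ be independent random eigenvalues of $S_1$ and $S_2$. For a
smooth function $f$ with $f(0,0)=0$, let $Df(a,b)$ be the average of
\[
f(\sigma a,\sigma'b)-f(\sigma a,0)-f(0,\sigma'b)
\]
over $\sigma,\sigma'\in\{\pm1\}$. This is a quarter of a second difference
in each variable. Hence
$|Df(a,b)|\leq a^2b^2\sup|\partial_1^2\partial_2^2f|$, where the supremum is
over the rectangle with corners $(\pm a,\pm b)$.

For the upper bound let $\mu=t^{-1/2}\leq1/3$. We apply (\ref{eq:kw}) to the
set of matrices $B^{[\mu]}$, with $B$ a design for $V_{U_i}$. It gives
$\tau(Q_iB)\leq1$, where
\[
Q_i=\bigl((I+\mu S_i)^{-1}\bigr)^{[\mu]}=(I-\mu^2S_i)(I-\mu^2S_i^2)^{-1}.
\]
The $Q_i$ are positive definite, so $\tau((Q_1\otimes Q_2)B)\leq1$ for every
design $B$ for $V_U^\circ$. Equivalently $\tau(WB^{[\mu]})\leq1$, where
$W=(Q_1\otimes Q_2)^{[1/\mu]}$. The eigenvalues of $W$ are the values of
\[
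\frac{1-\mu(\rho_1+\rho_2)+\mu^4\rho_1\rho_2}
{(1-\mu^2\rho_1^2)(1-\mu^2\rho_2^2)},
\]
and the numerator is at least $1/4$. If $f$ is the logarithm of the
numerator, the bound on $Df$ gives
\[
\EE f(\rho_1,\rho_2)=F(G_1,t)+F(G_2,t)+O(\chi_1\chi_2).
\]
The expected logarithm of the denominator is $2F(G_1,t)+2F(G_2,t)$. The
upper bound now follows from (\ref{eq:amgm}).

For the lower bound let $\mu=t'^{-1/2}$ and $\eta=\chi_1\chi_2/2$. The
matrix $G_1'=(1-\eta)G_1+\eta\Pi G_1\Pi$ is a design for $V_{U_1}$. With
$a=\sqrt{1-\eta}\,\rho_1$ and $b=\rho_2$, we have
\[
F(G_1'\otimes G_2,t')=\tfrac12\log(1-\eta)+\EE f(a,b),\qquad
f(a,b)=\log\bigl(1+ab+\mu(a+b)\bigr).
\]
Since $|a+b|\leq1+ab$, the argument of this logarithm is at least
$\frac23(1+ab)$. If $|ab|\leq1/2$, it follows that
$Df(a,b)\geq-Ca^2b^2$. If $|ab|>1/2$, the argument is at least $\eta/3$ for
all four choices of signs, while the averages of $f(\pm a,0)$ and of
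$f(0,\pm b)$ are nonpositive. In that case
$Df(a,b)\geq-4a^2b^2\log(3/\eta)$. Finally,
$\EE f(a,0)\geq F(G_1,t')$ and $\EE f(0,b)=F(G_2,t')$. The total loss is
thus zero if $\eta=0$, and otherwise it is at most
$C\chi_1\chi_2\log(6/(\chi_1\chi_2))\leq\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correlation}]
We first show that at each vertex the correlation either grows or is already
not too small.

\begin{claim}
There are $c_1,c_2>0$ with the following property. Let $t\geq1000$ and
$\chi_i=\chi_{U_i}(t)$. If $\min(\chi_1,\chi_2)\leq c_1t^{-4}$, then
$\chi_U(t+10)\geq0.8(\chi_1+\chi_2)$. Otherwise
$\chi_U(1000)\geq c_2t^{-80}$.
\end{claim}

By Lemmas~\ref{lem:stem} and \ref{lem:root} and by (\ref{eq:slope}),
\[
F_U(t+10)-F_U(t-1)\geq F_U^\circ(t+10)-F_U^\circ(t)
\geq\frac{5(\chi_1+\chi_2)}{(t+10)^2}-2\Delta.
\]
Using the $(t+10)$-optimal design at $t-1$ shows that the left side is at
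most $11\chi_U(t+10)/(2(t-2)^2)$. Hence
$\chi_U(t+10)\geq0.88(\chi_1+\chi_2)-t^2\Delta$. This gives the first
assertion when $c_1$ is small enough.

In the other case Lemma~\ref{lem:compare}(a) gives
$\chi_{U_1}(1)\geq ct^{-10}$. Let $\rho_i$ belong to the optimal design for
$V_{U_i}$. The optimal design for $V_U^\circ$ is the tensor product of these
designs, so its random eigenvalue is $(\rho_1+\rho_2)/(1+\rho_1\rho_2)$.
This is at least $|\rho_1|$ in absolute value when $\rho_1\rho_2\geq0$, and
thus $\chi_U^\circ(1)\geq\chi_{U_1}(1)/2$. Lemma~\ref{lem:compare}(b) now
gives $\chi_U^\circ(2)\geq ct^{-20}$. Next, by Lemmas~\ref{lem:compare}(a)
and \ref{lem:stem},
\[
7\sqrt{\chi_U(1)}\geq F_U(\infty)-F_U(1)
\geq F_U^\circ(\infty)-F_U^\circ(2)\geq\chi_U^\circ(2)/4.
\]
So $\chi_U(1)\geq ct^{-40}$, and one more use of Lemma~\ref{lem:compare}(b)
proves the claim.

Now put $t_j=1000+10j$ and
\[
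\Lambda(U)=\sum_{j\geq0}(3/4)^j\chi_U(t_j).
\]
For a single leaf $\Lambda$ is positive, by Lemma~\ref{lem:compare}(b). Fix
$J$ so large that $\delta=100(3/4)^J$ is smaller than both this value and
$c_2t_J^{-80}$. We show by induction that $\Lambda(U)\geq\delta$ for every
$U$. If the second case of the claim occurs at some $t_j$ with $j<J$, then
$\Lambda(U)\geq\chi_U(1000)\geq\delta$. Otherwise the first case occurs at
all of them. The terms with $j\geq J$ contribute at most $\delta/25$ to each
$\Lambda(U_i)$, so
\[
\Lambda(U)\geq\tfrac34\cdot0.8\cdot2\cdot\tfrac{24}{25}\,\delta>\delta.
\]
Finally, Lemma~\ref{lem:compare}(a) gives
$\Lambda(U)\leq C\sqrt{\chi_U(1)}$, which completes the proof.
\end{proof}

\subsection{Contracting edges}\label{sec:contract}

We begin by fixing the constants. Suppose $h_1,\ldots,h_r$ are independent
symmetric random variables with $\EE\tanh^2h_i\geq c_0$. Each has
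probability at least $c_0/2$ of being at least $b=\sqrt{c_0/2}$ in absolute
value. Given the absolute values, the signs are independent and uniform. By
the Littlewood--Offord lemma of Erd\H{o}s \cite{erdos}, a randomly signed
sum with $k$ terms of size at least $b$ falls in a given interval of length
$b$ with probability $O(k^{-1/2})$. Thus $|h_1+\cdots+h_r|$ tends to
infinity in probability, uniformly over the laws of the $h_i$. By symmetry
there is an absolute integer $s\geq1$ such that
\begin{equation}\label{eq:s}
\EE\bigl(1+e^{-2(h_1+\cdots+h_r)}\bigr)^{-1/50}\leq0.6
\quad\text{whenever }r\geq s.
\end{equation}
We set
\[
m_0=400s,\qquad\eps=\eps_R=\exp\bigl(-|R|/(20s)\bigr).
\]
For a large set $R$ we then have $e^{-n/20}\leq\eps\leq n^{-20}$.

Let $T$ be binary and let $G$ be the optimal design for $V(T)$. Give $\RR^d$
the Euclidean norm $\|y\|^2=y^\top G^{-1}y/d$, with unit ball $\ball$. Then
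\begin{equation}\label{eq:john}
d^{-1/2}\ball\subseteq\conv(\pm V(T))\subseteq\ball.
\end{equation}
The second inclusion is (\ref{eq:kw}). The first holds because, for a unit
vector $u$, the design average of $\langle u,v\rangle^2$ is $1/d$.

For an edge $e$, let $Z_e$ change the sign of the coordinates $A$ with
$e\in P(A)$. Then
\begin{equation}\label{eq:Ze}
Z_ev_O=2v_{O\setminus\{e\}}-v_O.
\end{equation}

\begin{lem}\label{lem:thin}
If $R$ is large, there is a subspace $\cE$ of dimension at most $\eps d$
such that every point of $V(T/R)$ is within distance $\eps$ of $\cE$.
\end{lem}

\begin{proof}
We first write $V(T/R)$ as the image of a tensor product. Let
$R_1,\ldots,R_k$ be the components of $R$. Choose $k-1$ edges outside $R$
which separate them from one another, and cut each of these at its midpoint,
creating two new leaves. This gives binary trees $T_1,\ldots,T_k$, where
$T_j$ consists of $R_j$ with $|R_j|+3$ rooted trees attached by their stems.
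List all of these rooted trees as $U_1,\ldots,U_p$. The set
$\hat V=\bigotimes_iV_{U_i}$ lies in a space of dimension $N=2^{2k-1}d$,
whose coordinates are indexed by sets of old and new leaves.

For even $A\subseteq X$, let $\hat A$ consist of $A$ and both new leaves of
each cut edge in $P(A)$. Define a linear map $\Phi$ by
$(\Phi y)(A)=y(\hat A)$. An edge of $T_j$ splits the elements of $\hat A$ in
$T_j$ into odd parts exactly when the corresponding edge of $T$ is in
$P(A)$. Regarding a cut edge as open when both halves are open, we obtain
$\Phi\hat V=V(T/R)$.

Next we put the $U_i$ into groups. In each $T_j$, view the $U_i$ as leaves
and root the tree at one of them. As long as possible, choose a lowest edge
with at least $s$ ungrouped $U_i$ below it, and make these a group. Each
group has between $s$ and $2s$ members, and at most $s$ of the $U_i$ in
$T_j$ remain ungrouped. So the total number $g$ of groups is at least
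$|R|/(4s)$.

For $I\subseteq[p]$ let $Z_I$ apply $Z$ to the factors in $I$. If $I$
indexes the trees below a chosen edge $e$, then $\Phi Z_I=Z_e\Phi$. This set
$I$ is the union of the group of $e$ and some earlier groups. By induction,
for any union $I$ of groups, $\Phi Z_I$ is $\Phi$ followed by at most $g$ of
the maps $Z_e$. Thus (\ref{eq:john}) and (\ref{eq:Ze}) give
\begin{equation}\label{eq:flip}
\|\Phi Z_Iy\|\leq3^g\quad\text{for all }y\in\hat V.
\end{equation}

Let $G_i=\bar G_i^{1/2}(I+S_i)\bar G_i^{1/2}$ be the optimal design for
$V_{U_i}$. The off-diagonal block of $S_i$ is square. Its singular value
decomposition gives an orthonormal eigenbasis of $S_i$ consisting of pairs
which have opposite eigenvalues and are exchanged by $Z$. Multiply these
bases by $\bar G_i^{1/2}$ and take tensor products. We get a basis
$(w_\alpha)$ in which the optimal design for $\hat V$ is
\[
\hat G=\sum_\alpha\lambda_\alpha w_\alpha w_\alpha^\top,\qquad
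\lambda_\alpha=\prod_i\bigl(1+\rho_i(\alpha)\bigr).
\]
The map $Z_I$ permutes this basis, reversing the sign of $\rho_i$ for
$i\in I$. Put $h_i=\artanh\rho_i$. When $\alpha$ is uniformly random the
$h_i$ are independent and symmetric, and $\EE\tanh^2h_i\geq c_0$ by
Proposition~\ref{prop:correlation}.

Let $y_\alpha=\sqrt{\lambda_\alpha}\,\Phi w_\alpha$. Since
$y^\top\hat G^{-1}y\leq N$ on $\hat V$, every point of $V(T/R)$ has the form
\begin{equation}\label{eq:expand}
\sqrt N\sum_\alpha u_\alpha y_\alpha\quad\text{with }
\sum_\alpha u_\alpha^2\leq1.
\end{equation}
Averaging the square of (\ref{eq:flip}) over the design $\hat G$ gives
$\sum_\alpha\lambda_\alpha\|\Phi Z_Iw_\alpha\|^2\leq9^g$. After the basis is
permuted by $Z_I$, this reads
\[
\sum_\alpha\exp\Bigl(-2\sum_{i\in I}h_i(\alpha)\Bigr)\|y_\alpha\|^2\leq9^g.
\]
Let $H_j$ be the sum of the $h_i$ in the $j$th group. Summing over the $2^g$
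unions of groups, we find
\[
\sum_\alpha\omega_\alpha\|y_\alpha\|^2\leq18^g,\qquad\text{where }
\omega_\alpha=\prod_{j=1}^g\bigl(1+e^{-2H_j(\alpha)}\bigr).
\]

Put $\delta=(2/3)^g$, and call $\alpha$ \emph{exceptional} if
$\omega_\alpha<64^g$. By (\ref{eq:s}) and Markov's inequality, the
proportion of exceptional indices is at most
$(0.6\cdot64^{1/50})^g\leq\delta$. The matrix whose columns are the other
vectors $\sqrt N\,y_\alpha$ has squared Hilbert--Schmidt norm at most
$N(18/64)^g\leq N\delta^3$. So at most $\delta N$ of its singular values
exceed $\delta$. Let $\cE$ be spanned by the corresponding left singular
vectors and the exceptional $y_\alpha$. By (\ref{eq:expand}), every point of
$V(T/R)$ is within $\delta$ of $\cE$, and
$\dim\cE\leq2\delta N=4^k\delta d$. Since $g\geq|R|/(4s)$ and
$k\leq|R|/(400s)$, we have $4^k\delta\leq\eps$.
\end{proof}

To pass to volumes we use the pyramids
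\[
K=\conv(\{0\}\cup V(T)),\qquad K_R=\conv(\{0\}\cup V(T/R)).
\]
Their volumes are in the same ratio as those of $\Co(T)$ and $\Co(T/R)$.

\begin{lem}\label{lem:cover}
If $n$ is sufficiently large and $R$ is large, then
\[
\vol K_R\leq\eps^{d/4}\vol K\quad\text{and}\quad
\vol(K+K_R)\leq\exp(4\eps^{1/4}d)\vol K.
\]
\end{lem}

\begin{proof}
For any convex body $L\subset\RR^d$ and any $a,b>0$,
\begin{equation}\label{eq:ruzsa}
\vol(aL-bL)\leq(\sqrt a+\sqrt b)^{2d}\vol L.
\end{equation}
This is a case of Ruzsa's triangle inequality (see \cite{tv}). Indeed, let
$u=\sqrt{ab}$. If $z=y-y'$ with $y\in aL$ and $y'\in bL$, then
$(a+u)L\cap(z+(b+u)L)$ contains $y+uL$. Integrating the volume of this
intersection over $z$ gives
$u^d\vol(aL-bL)\leq(a+u)^d(b+u)^d\vol L$, which is (\ref{eq:ruzsa}).

By Lemma~\ref{lem:thin}, $K_R\subseteq(\ball\cap\cE)+K'$, where $K'$ is the
convex hull of at most $d^2$ points of norm at most $\eps$. Put
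$r=\sqrt{\eps/d}$ and $j=\lceil\eps d\rceil$. The set $\ball\cap\cE$ is
covered by $(3/r)^{\eps d}$ balls of radius $r$. For $K'$ we use Maurey's
sampling argument \cite{pisier}. A point of $K'$ is the mean of a random one
of its generating points, and the average of $j$ independent samples has
mean square error at most $\eps^2/j\leq r^2$. So $K'$ is covered by $d^{2j}$
balls of radius $r$.

By (\ref{eq:john}) it follows that $K_R$ is covered by $\exp(Cn\eps d)$
translates of $2\sqrt\eps(K-K)$. Hence $K+K_R$ is covered by as many
translates of $(1+2\sqrt\eps)K-2\sqrt\eps K$. By (\ref{eq:ruzsa}) and the
inequality $\sqrt{1+b}+\sqrt b\leq e^{\sqrt b}$, these two bodies have
volumes at most $(8\sqrt\eps)^d\vol K$ and $\exp(3\eps^{1/4}d)\vol K$. The
lemma follows because $\eps\leq n^{-20}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
The upper bound is the first part of Lemma~\ref{lem:cover}. For the lower
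bound, (\ref{eq:Ze}) gives
\[
v_O=\prod_{e\in R\setminus O}\tfrac12(I+Z_e)\;v_{O\cup R}.
\]
At most $4|R|$ edges $f\notin R$ touch $R$, and each $Z_e$ with $e\in R$ is
a product of maps $Z_f$ for such edges. All these maps are commuting
involutions, and each $Z_f$ sends $\conv(\pm V(T/R))$ into three times
itself. Hence $K\subseteq3^{4|R|}(K_R-K_R)$, and (\ref{eq:ruzsa}) gives
$\vol K\leq(4\cdot81^{|R|})^d\vol K_R$. For the star, take $R$ to be the set
of all $n-3$ interior edges.
\end{proof}

\section{Identifiability of a typical mixture}

In this section the competing tree is arbitrary. We also ask less of it than
exact agreement with the data.

\begin{defn}
A phylogenetic tree $T'$ on $X$, not necessarily binary, \emph{fits} a
vector $q$ if some $q'\in\Co(T')$ satisfies $|q_A-q'_A|\leq n^{-5}$ for all
$A$ of size two or four.
\end{defn}

We write $\dist$ for the number of edges between two vertices of $T$. If $T$
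displays the quartet $aa'|bb'$, its \emph{pendant length} is
$\dist(a,a')+\dist(b,b')$. Its \emph{central path} joins the path from $a$
to $a'$ with the path from $b$ to $b'$.

\begin{thm}\label{thm:main}
Let $n$ be sufficiently large, let $T$ be any binary tree on $n$ leaves, and
let $q$ be uniformly distributed in $\Co(T)$. With probability at least
$1-\exp(-2^{n/2})$, all of the following hold.
\begin{itemize}
\item[(i)] Every tree that fits $q$ displays each quartet of $T$ whose
central path has at least $C\log n$ edges.
\item[(ii)] For every integer $\ell\geq1$ there is a set $X_\ell$ of at most
$e^{C\ell}\log n$ leaves with the following property. Every tree that fits
$q$ displays each quartet $aa'|bb'$ of $T$ which has $a\notin X_\ell$,
pendant length at most $\ell$, and a central path of at least $C\ell$ edges.
\item[(iii)] At most $C^n$ trees fit $q$.
\end{itemize}
\end{thm}

For comparison, there are $(2n-5)!!=\exp(n\log n-O(n))$ binary trees.
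Part~(i) is informative for trees with long paths, and may be empty for a
very balanced tree. Parts~(ii) and (iii) are informative for every shape.

\subsection{A random cluster representation}

A mixture on $T$ is specified by a probability distribution $\nu$ on the
sets $O$ of open edges, through the formula $q_A=\nu(P(A)\subseteq O)$. We
show that a typical mixture has a representation which obeys exponential
bounds like those of independent percolation.

\begin{prop}\label{prop:typical}
Let $T$ and $q$ be as in Theorem~\ref{thm:main}, and let $c_3=1/(160s)$.
With probability at least $1-\exp(-2^{n/2})$, the point $q$ has a
representation $\nu$ such that
\begin{align}
\nu(R\subseteq O)&\leq e^{-c_3|R|}&&\text{for every large set }R,
\label{eq:upper}\\
q_A&\geq2^{-|P(A)|-2}&&\text{whenever }|P(A)|\leq n/4.\label{eq:lower}
\end{align}
\end{prop}

\begin{proof}
Fix a triangulation of $\Co(T)$ with vertices in $V(T)$. To sample $q$,
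choose a simplex $\sigma$ with probability proportional to its volume, give
its $d$ vertices independent exponential weights $\xi_v$ of mean one, and
put $q=\sum\xi_vv/\sum\xi_v$. Choosing for each $v$ a set $O$ with $v=v_O$
turns the normalized weights into a representation $\nu$. By the Chernoff
bound, a sum of $r$ such weights lies in $[r/2,2r]$ except with probability
at most $2e^{-r/6}$. We discard the event that
$\sum\xi_v\notin[d/2,2d]$.

Let $R$ be large. Let $N_R$ be the number of vertices of $\sigma$ in
$V(T/R)$, and let $\Xi_R$ be their total weight. In each simplex, replace
every vertex $v\in V(T/R)$ by $2v$. This multiplies the volume of the
pyramid $\conv(\{0\}\cup\sigma)$ by $2^{N_R}$ and leaves the cone over
$\sigma$ unchanged. The new pyramids therefore have disjoint interiors, and
they all lie in $K+K_R$. By Lemma~\ref{lem:cover},
\[
\EE\,e^{\Xi_R/2}=\EE\,2^{N_R}\leq\exp(4\eps^{1/4}d).
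\]
Hence $\Xi_R\leq\eps^{1/8}d/2$ except with probability at most
$\exp(-\eps^{1/8}d/8)$. Since $R\subseteq O$ implies $v_O\in V(T/R)$, this
gives (\ref{eq:upper}).

Now let $|P(A)|\leq n/4$. The even sets $A'$ with $P(A')\supseteq P(A)$ form
a nonempty affine space over $\mathbb{F}_2$ of codimension at most $|P(A)|$.
There are thus at least $2^{-|P(A)|}d$ of them. A vertex $v$ with $v(A)=0$
vanishes on all these coordinates. The vertices of $\sigma$ form a basis of
$\RR^d$, so at least $2^{-|P(A)|}d$ of them have $v(A)=1$. This gives
(\ref{eq:lower}), except with probability at most $2\exp(-2^{-n/4}d/6)$.

There are at most $2^n$ choices for each of $R$ and $A$, and
$\eps^{1/8}\geq e^{-n/160}$. A union bound completes the proof.
\end{proof}

For the rest of the proof of Theorem~\ref{thm:main} we fix $q$ and $\nu$
satisfying (\ref{eq:upper}) and (\ref{eq:lower}).

\subsection{Quartets}

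Our test uses an inequality which also appears in the description of the
four taxon star polytope in \cite{mms}.

\begin{lem}\label{lem:test}
Suppose $T$ displays $aa'|bb'$ with pendant length at most $\ell$, where
$\ell\leq4+4\log_2n$. If $q_{ab}$ and $q_{ab'}$ are both less than
$2^{-\ell-3}$, then every tree that fits $q$ displays $aa'|bb'$.
\end{lem}

\begin{proof}
Let $A=\{a,a',b,b'\}$ and suppose that $T'$ does not display the quartet.
Then in $T'$ the set $P(A)$ contains $P(\{a,b\})$ or $P(\{a,b'\})$. So every
$q'\in\Co(T')$ satisfies $q'_A\leq\max(q'_{ab},q'_{ab'})$. By
(\ref{eq:lower}), $q$ violates this inequality by more than $2^{-\ell-3}$,
which is at least $2n^{-5}$. Thus $T'$ does not fit $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $aa'|bb'$ be a quartet of $T$ whose central path $R$ has at least
$C\log n$ edges. Suppose $T'$ fits $q$ but does not display it. Every
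refinement of $T'$ also fits $q$. So, after exchanging $b$ and $b'$ if
necessary, we may assume that a split of $T'$ separates $a,b$ from $a',b'$.
Colour the leaves by the two sides of this split.

Consider the subtree of $T$ rooted at the end of $R$ and containing $a$ and
$a'$. Take a lowest vertex in it with leaves of both colours below it. Each
of its two children has only one colour below it, and has a descendant leaf
within distance $\log_2n$. This gives two leaves of different colours at
distance at most $2+2\log_2n$. Do the same at the other end of $R$.

The two pairs form a quartet of $T$ with pendant length at most
$\ell=4+4\log_2n$. The split shows that $T'$ does not display this quartet.
However, every path from one pair to the other contains $R$. By
(\ref{eq:upper}) the corresponding coordinates of $q$ are at most
$e^{-c_3|R|}$, which is less than $2^{-\ell-3}$ if $C$ is large enough. This
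contradicts Lemma~\ref{lem:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $\ell>4\log_2n$ we may take $X_\ell=X$. Otherwise put $\eta=2^{-\ell-3}$,
and choose an integer $L$ with $m_0\leq L\leq C\ell$ and
$e^{-c_3L}<\eta/2$. Call a path of $L$ interior edges \emph{heavy} if it is
open with $\nu$-probability at least $\eta$. Take a maximal family of
vertex-disjoint heavy paths, and let $M$ be its size.

Put $r=\lceil\log n\rceil$, and suppose that $M\geq2r/\eta$. Let $N$ be the
number of paths in the family which are open. By Jensen's inequality, $r$
distinct members chosen at random are all open with probability at least
\[
\EE_\nu\Bigl(\frac{\max(N-r,0)}{M}\Bigr)^r\geq(\eta-r/M)^r\geq(\eta/2)^r.
\]
But any $r$ members form a large set, so (\ref{eq:upper}) bounds this
probability by $e^{-c_3Lr}<(\eta/2)^r$. Hence $M<2r/\eta$.

Let $X_\ell$ be the set of leaves within distance $L+1$ of a path in the
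family. It has at most $CML2^L\leq e^{C\ell}\log n$ elements. Suppose
$a\notin X_\ell$ and $\dist(a,b)\geq L+2$. The first $L$ interior edges on
the way from $a$ to $b$ form a path disjoint from the family. By maximality
this path is not heavy, so $q_{ab}<\eta$. Lemma~\ref{lem:test} now gives the
result.
\end{proof}

\subsection{Counting the trees that fit}

We use part (ii) at all small scales at once. It implies that neighbouring
leaves in a planar drawing of a fitting tree are usually close in $T$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Root $T$ at the midpoint of an edge. The \emph{height} of a vertex $u$ is
its distance to a nearest descendant leaf $\lambda(u)$. Choose these leaves
so that each non-leaf vertex has the same one as one of its children. Both
children of a vertex of height at least $j\geq1$ have height at least $j-1$.
So at most $2n/2^j$ vertices have height at least $j$.

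For each pair $u,u'$ of siblings, call $\{\lambda(u),\lambda(u')\}$ a
\emph{link}. Its \emph{level} is one more than the larger of the two
heights. The links form a spanning tree on $X$. The ends of a link of level
$j$ are at distance at most $2j$, and at most $2n/2^j$ links have level
greater than $j$.

Let $J=\lceil\log_2\log n\rceil$. Discard the links of level greater than
$J$, and those with an end in $X_4\cup X_8\cup\cdots\cup X_{4J}$. This set
has $(\log n)^{O(1)}$ elements, each lying in at most $J$ links of level at
most $J$. So for $0\leq j\leq J$, the remaining links of level at most $j$
form a forest on $X$ with at most $4n/2^j$ components.

Let $T'$ be a binary tree that fits $q$. For each edge $e$ of $T'$, choose a
remaining link of least level whose ends are separated by $e$, and let
$j(e)$ be that level. Put $j(e)=\infty$ if there is no such link. The edges
with $j(e)>j$ induce distinct, pairwise compatible splits of the set of
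components of the forest above. Hence there are at most $8n/2^j$ of them for
$0\leq j\leq J$, and so
\begin{equation}\label{eq:levels}
\sum_{j(e)<\infty}j(e)\leq16n,\qquad
|\{e:j(e)=\infty\}|\leq8n/\log n.
\end{equation}

Let $e$ and $e'$ be adjacent edges of $T'$ with links $\{a,a'\}$ and
$\{b,b'\}$, and put $j=\max(j(e),j(e'))$. We claim that the ends of the two
links are all within distance $Cj$ of one another in $T$. This is clear if
the two corresponding paths in $T$ meet. If they do not, then $T$ displays
$aa'|bb'$ with pendant length at most $4j$. The tree $T'$ does not display
this quartet, since both paths in $T'$ contain the common end of $e$ and
$e'$. As $a\notin X_{4j}$, part (ii) bounds the central path by $Cj$, which
proves the claim.

The link of a pendant edge contains the leaf of that edge. So if every edge
on the path from $a$ to $b$ in $T'$ has $j(e)<\infty$, the claim gives
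$\dist(a,b)\leq C\sum j(e)$, where the sum is over that path.

Now draw $T'$ in the plane and let $a^+$ be the leaf after $a$ in the cyclic
order. The paths from $a$ to $a^+$ use each edge twice. By
(\ref{eq:levels}) there is a set $Y$ of at most $16n/\log n$ leaves such
that
\[
\sum_{a\notin Y}\dist(a,a^+)\leq Cn.
\]
There are at most $2^n$ choices for $Y$, and at most $n^{|Y|}\leq e^{16n}$
for the successors of its elements. There are at most $2^{Cn}$ choices for
the list of the other distances. Given that list there are at most $2^{Cn}$
choices for the other successors, since at most $2^k$ leaves lie at distance
$k$ from a given leaf. Each cyclic order belongs to at most $4^n$ binary
trees. Finally, any fitting tree is one of the at most $2^n$ contractions of
a fitting binary tree. The product of these bounds is exponential in $n$, as
required.
\end{proof}

For most trees, part (i) already covers nearly every quartet.

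\begin{cor}
Let $T$ be a uniformly random binary tree on $n$ leaves and let $q$ be
uniform in $\Co(T)$. With probability tending to one, there is a set
containing all but a fraction $n^{-1/5}$ of the quartets of $T$ which is
displayed by every tree that fits $q$.
\end{cor}

\begin{proof}
Fix four leaves. The tree $T$ can be grown from a random quartet on them by
attaching each further leaf to a uniformly chosen edge. Let $L_k$ be the
length of their central path when there are $k$ leaves. It increases by one
with probability $L_k/(2k-3)$, and otherwise stays the same. Hence
\[
\EE\bigl[L_{k+1}^{-1}\mid L_k\bigr]
=\frac1{L_k}\Bigl(1-\frac{L_k}{(L_k+1)(2k-3)}\Bigr)
\leq\frac1{L_k}\Bigl(1-\frac1{4k}\Bigr),
\]
and $\EE L_n^{-1}=O(n^{-1/4})$. The expected fraction of quartets with a
central path shorter than $C\log n$ is therefore $O(n^{-1/4}\log n)$. Now
apply Markov's inequality and Theorem~\ref{thm:main}(i).
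\end{proof}

\noindent{\bf Remark} \ By Hoeffding's inequality, $Cn^{10}\log n$
independent sites estimate all $q_A$ with $|A|\leq4$ to within $n^{-5}/2$,
with probability tending to one. In that event $T$ carries a mixture this
close to the estimates, and any tree that does so fits $q$. So the
information in Theorem~\ref{thm:main} is present in sequences of polynomial
length. We make no claim about the time needed to find such a tree.

\section{The polytope of the star tree}

The vertices of $\Co(\tstar)$ are the vectors $u_Y$, for $Y\subseteq X$,
where $u_Y(A)=1$ if $A\subseteq Y$ and $u_Y(A)=0$ otherwise. There are at
most $2d$ of them, and this allows a sharper estimate of the volume.

\begin{prop}\label{prop:star}
\[
\frac1d\log\bigl((d-1)!\,\vol\Co(\tstar)\bigr)
=\log(1+\sqrt2)\sqrt{\frac n{2\pi}}+O(1).
\]
\end{prop}

\begin{proof}
Let $G$ be the design in which $Y$ is uniformly random, so that
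$G(A,A')=2^{-|A\cup A'|}$. It is a principal submatrix of the $n$th tensor
power of the optimal design for a single leaf. Passing to a principal
submatrix and the corresponding subvector cannot increase
$v^\top G^{-1}v$, so $u_Y^\top G^{-1}u_Y\leq2d$.

Let $D$ be the largest absolute determinant of $d$ vertices. The
Cauchy--Binet formula and Hadamard's inequality give
$d!\det G\leq D^2\leq(2d)^d\det G$. A triangulation by vertices has at most
$4^d$ simplices, so $D\leq(d-1)!\vol\Co(\tstar)\leq4^dD$. The quantity in
the proposition is therefore $\frac12\tau\log(dG)+O(1)$.

Now $G(A,A')=2^{-|A|/2}\,2^{-|A\triangle A'|/2}\,2^{-|A'|/2}$. The two outer
factors together contribute $-\frac n2\log2$ to $\tau\log G$. The middle
factor is a convolution on the group of even sets. Its eigenvalues, indexed
by $x\in\{\pm1\}^n$ up to sign, are
\[
\sum_{A\text{ even}}2^{-|A|/2}\prod_{a\in A}x_a
=2^{-n/2}\cosh\Bigl(h\sum_ax_a\Bigr),
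\]
where $h=\artanh(2^{-1/2})=\log(1+\sqrt2)$. With $x$ uniform we obtain
\[
\tau\log(dG)=h\,\EE\Bigl|\sum_ax_a\Bigr|+O(1)=h\sqrt{2n/\pi}+O(1).\qedhere
\]
\end{proof}

By Theorem~\ref{thm:volume}, the same quantity is of order $n$ for every
binary tree.

We now turn to the facets. For two states with unequal stationary
frequencies, the star polytope has dimension $2^n-n-1$ by \cite{mms}. It has
$2^n-n$ vertices, so it is a simplex. The symmetric case is very different.

\begin{thm}\label{thm:facets}
For $n\geq22$, the polytope $\Co(\tstar)$ has at least $2^{2^{n/11-2}}$
facets.
\end{thm}

\begin{proof}
We find a transportation problem on an exponentially large tree inside a
face. Let $k=2\lfloor n/22\rfloor$, and let $\Gamma$ be the complete binary
tree whose nodes are the $0/1$ words of length at most $k$. For each
$i\leq k$ set aside eleven taxa, forming three triples
$Y_{i,0},Y_{i,1},Y_{i,*}$ and two \emph{markers} $z_{i,0},z_{i,1}$.

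For a node $w$ let $A_w=\bigcup_iY_{i,w_i}$, where $w_i=*$ beyond the end of
$w$. For the edge $e$ joining a word $w$ of length $i-1$ to its child $wb$,
let $z_e=z_{i,b}$ and $B_e=(A_w\cap A_{wb})\cup\{z_e\}$. For either end $w$
of $e$ let $C_{w,e}=A_w\cup\{z_e\}$. The sets $A_w$, $B_e$ and $C_{w,e}$
have sizes $3k$, $3k-2$ and $3k+1$. Among all the sets $A_{w'}$ and
$B_{e'}$, those contained in $C_{w,e}$ are exactly $A_w$ and $B_e$.

Call an even set \emph{allowed} if it has fewer than $3k$ elements or lies
in some $C_{w,e}$. Setting $q_A=0$ for all other even sets defines a face
$\mathcal F$ of the cone over $\Co(\tstar)$. By triangularity, the vectors
$u_A$ with $A$ allowed form a basis of its span.

Suppose $u_Y\in\mathcal F$ and $|Y|>3k$. Then $|Y|=3k+1$, and each subset of
$Y$ of size $3k$ lies in some $C_{w,e}$. So $Y$ contains at most one marker.
If it contained none, all these subsets would be of the form $A_w$. This is
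impossible, because $|A_w\setminus A_{w'}|\geq3$ for $w\neq w'$. Thus
$Y=A_w\cup\{z\}$ for some node $w$ and marker $z$. Deleting one element of
$A_w$ and using the same fact shows that $Y=C_{w,e}$ for an edge $e$ at $w$.

Consider the linear map with coordinates
\[
y_w=q_{A_w},\qquad
x_e=\tfrac12\Bigl(\sum_{A\supset B_e,\ |A|=3k}q_A-q_{B_e}\Bigr),
\]
and write $\mathbf e_w$ and $\mathbf e_e$ for the unit vectors of its
target. It sends $u_{A_w}$ to $\mathbf e_w$, sends $u_{B_e}$ to
$-\mathbf e_e/2$, and sends the other basis vectors to zero. It sends
$u_{C_{w,e}}$ to $\mathbf e_w+\mathbf e_e$. Each remaining generator of
$\mathcal F$ goes to a nonnegative combination of the vectors
$-\mathbf e_e$.

On the span of $\mathcal F$, the kernel of this map is spanned by generators
of $\mathcal F$. So distinct facets of the image cone pull back to distinct
facets of $\mathcal F$. An inequality
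$\sum\alpha_wy_w\geq\sum\beta_ex_e$ holds on the image exactly when
$\alpha_w\geq\beta_e\geq0$ for every edge $e$ and each of its ends $w$. For
a subtree of $\Gamma$ with at least one edge, let $\alpha$ and $\beta$ be
the indicators of its nodes and edges. The constraints which are tight at
$(\alpha,\beta)$ determine it up to scale, so it defines a facet.

Keeping all non-pendant edges of $\Gamma$ and any set of pendant edges gives
$2^{2^k}$ such subtrees. A face has no more facets than the cone itself, and
$k\geq n/11-2$.
\end{proof}

\section{Conclusion}

On four taxa, almost half of the mixtures on a resolved tree are mixtures on
every tree. We have shown that this behaviour does not persist. Under the
CFN model, a typical mixture on a large binary tree leaves a bounded number
of bits of uncertainty per taxon, however many classes the competing
mixtures use. Although a dimension count cannot separate the polytopes,
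their volumes give an approximate substitute for generic identifiability.

There are three limits to these results. First, ``typical'' refers to the
uniform measure used in \cite{mms}, which is a geometric benchmark and not a
model of biological data. Second, our constants are far too large to say
anything about trees of practical size. Third, we have not proved exact
identifiability. Contracting one edge changes the $d$th root of the volume
by at most a constant factor, which is too little for our ellipsoids to
detect. The quartet test also does not reach the deepest splits of a
balanced tree.

The main open question is whether the bound $C^n$ in
Theorem~\ref{thm:main} can be replaced by one for trees that carry $q$
exactly. A first step would be to decide whether
$\vol(\Co(T)\cap\Co(T'))/\vol\Co(T)$ tends to zero when $T$ and $T'$ differ
by a single nearest neighbor interchange.

\begin{thebibliography}{99}

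\bibitem{ar} E.~S. Allman and J.~A. Rhodes. The identifiability of tree
topology for phylogenetic models, including covarion and mixture models.
\emph{J. Comput. Biol.}, 13:1101--1113, 2006.

\bibitem{ars} E.~S. Allman, J.~A. Rhodes and S.~Sullivant. When do
phylogenetic mixture models mimic other phylogenetic models?
\emph{Syst. Biol.}, 61:1049--1059, 2012.

\bibitem{cs} M.~Casanellas and M.~Steel. Phylogenetic mixtures and linear
invariants for equal input models. \emph{J. Math. Biol.}, 74:1107--1138,
2017.

\bibitem{erdos} P.~Erd\H{o}s. On a lemma of Littlewood and Offord.
\emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary
conditions. In \emph{Studies and Essays Presented to R. Courant}, pages
187--204. Interscience, 1948.

\bibitem{ks} B.~Kagy and S.~Sullivant. Identifiability of large phylogenetic
mixtures for many phylogenetic model structures. arXiv:2508.05832, 2025.

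\bibitem{kesten} H.~Kesten and B.~P. Stigum. Additional limit theorems for
indecomposable multidimensional Galton--Watson processes.
\emph{Ann. Math. Statist.}, 37:1463--1481, 1966.

\bibitem{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum
problems. \emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem{mms} F.~A. Matsen, E.~Mossel and M.~Steel. Mixed-up trees: the
structure of phylogenetic mixtures. \emph{Bull. Math. Biol.},
70:1115--1139, 2008.

\bibitem{ms} F.~A. Matsen and M.~Steel. Phylogenetic mixtures on a single
tree can mimic a tree of another topology. \emph{Syst. Biol.}, 56:767--775,
2007.

\bibitem{mr} E.~Mossel and S.~Roch. Phylogenetic mixtures: concentration of
measure in the large-tree limit. \emph{Ann. Appl. Probab.}, 22:2429--2459,
2012.

\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de
B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981},
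Expos\'e~V. \'Ecole Polytechnique, 1981.

\bibitem{rs} J.~A. Rhodes and S.~Sullivant. Identifiability of large
phylogenetic mixture models. \emph{Bull. Math. Biol.}, 74:212--231, 2012.

\bibitem{ss} C.~Semple and M.~Steel. \emph{Phylogenetics}. Oxford University
Press, 2003.

\bibitem{ssh} M.~A. Steel, L.~A. Sz\'ekely and M.~D. Hendy. Reconstructing
trees when sequence sites evolve at variable rates. \emph{J. Comput. Biol.},
1:153--163, 1994.

\bibitem{sv} D.~\v{S}tefankovi\v{c} and E.~Vigoda. Phylogeny of mixture
models: robustness of maximum likelihood and non-identifiable distributions.
\emph{J. Comput. Biol.}, 14:156--189, 2007.

\bibitem{tv} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge
University Press, 2006.

\end{thebibliography}

\end{document}
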